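# Asymptotic Normality and Efficiency of Riemannian Smoothing Stochastic Gradient Algorithms for Almost Every Linear Perturbation of a Weakly Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian smoothing stochastic gradient method for minimizing $f(x)+h(\mathcal Ax)-\langle v,x\rangle$ on a compact submanifold. Here $\nabla f$ is Lipschitz, $h$ is any Lipschitz weakly convex function, and the unbiased stochastic gradients are continuous in mean square. The smoothing parameters are at most proportional to the stepsizes $\gamma_k=ck^{-b}$, where $1/2<b<1$, or $b=1$ and $c$ is large enough for the instance. For Lebesgue almost every $v$, we prove that the iterates converge almost surely, and that they satisfy a central limit theorem whenever the limit is a local minimizer. This event has probability one if the noise covariance is positive definite. On it, for $b=1$, a corrected average attains the Hájek–Le Cam covariance, and $\mathcal O(\epsilon^{-2})$ iterations give an approximate KKT point of accuracy $\epsilon$ with any prescribed probability less than one. Constants depend on the instance. No active manifold, definability or constraint qualification is assumed. The main tool is an almost everywhere linearization theorem for averages of subgradients of an arbitrary strongly convex function.

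## 1 Introduction

This paper concerns the stochastic problem

$$
\min_{x\in\mathcal M}\ \varphi_v(x):=f(x)+h(\mathcal Ax)-\langle v,x\rangle,\qquad f(x)=\mathbb E f(x,\xi). \tag{1.1}
$$

The set $\mathcal M\subset\mathbb R^n$ is a compact submanifold, $f$ is smooth, $h:\mathbb R^m\to\mathbb R$ is weakly convex, and $\mathcal A$ is linear. Sparse principal component analysis is the standard example. The vector $v\in\mathbb R^n$ shifts the mean of the stochastic gradient.

Peng, Wu, Hu and Deng [1] replace $h$ by a Moreau envelope with vanishing parameter and take one stochastic gradient step per sample. They obtain a generalized $\epsilon$-stationary point in $\mathcal O(\epsilon^{-5})$ iterations. Estimating $v$ itself to accuracy $\epsilon$ takes only about $\epsilon^{-2}$ samples. We ask whether their iteration can reach this statistical limit, and what the distribution of its error is.

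Existing answers for nonsmooth problems require a smooth active manifold through the solution. Functions in the class of [1] need not have one anywhere. For instance, a primitive of a strictly increasing continuous singular function has no kink, and is $C^2$ on no interval. We show that the Gaussian limit theory nevertheless holds for every objective in this class and almost every $v$.

### 1.1 Related works

#### 1.1.1 Smoothing techniques and complexity

Variable Moreau smoothing was developed in [2] and carried to manifolds in [1, 3]. Stochastic subgradient methods need $\mathcal O(\epsilon^{-4})$ samples to make the gradient of a Moreau envelope small [4, 5]. Under mean-squared smoothness, variance reduction gives $\mathcal O(\epsilon^{-3})$ for composite problems on manifolds; see [6]. These exponents match the dimension-free worst-case lower bounds of [7].

Deterministic splitting methods attain $\mathcal O(\epsilon^{-2})$ under normal compatibility [8] or subtransversality [9]. Convergence of the whole sequence for variable smoothing is studied in [10] under definability.

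#### 1.1.2 Asymptotic normality

Polyak and Juditsky [11] proved that averaged stochastic approximation is efficient for smooth problems, and [12] treats manifolds. Duchi and Ruan [13] found the optimal covariance under constraints.

The closest work is that of Davis, Drusvyatskiy and Jiang [14]. They prove normality and optimality of averaged iterates when an active manifold exists and the subgradients satisfy two regularity conditions along it. Such conditions are generic for definable problems, where they also yield avoidance of saddle points [15, 16]. Their theorem covers every point satisfying their conditions. Ours covers every objective, for almost every $v$.

#### 1.1.3 Tools from earlier work

We use generic nondegeneracy [17] and the Moreau envelope as a Lyapunov function [5]. Our covering argument adapts the engulfing property of Macbeath regions [18]; see [19] for related arguments with sections of convex functions. The correction of the average is a one-step estimator with a finite-difference gain, in the spirit of [20]. Escape from saddle points follows the two-stage plan of [21]. The last proximal step in Section 4.4 is a Brøndsted–Rockafellar argument [22].

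### 1.2 Main contributions

Suppose Assumptions 1 and 2 below hold and the smoothing parameters satisfy $\mu_k=\mathcal O(\gamma_k)$. Let $\gamma_k=ck^{-b}$, with $1/2<b<1$, or with $b=1$ and $c$ above an instance-dependent threshold. For almost every $v$ we prove the following.

1. The iterates converge almost surely. Given that the limit is a local minimizer $x^*$, the error $(x_k-x^*)/\sqrt{\gamma_k}$ is asymptotically normal. A positive definite noise covariance excludes all other limits (Theorem 3). The choice $\mu_k=0$, a Riemannian stochastic subgradient method, is included.
2. For $b=1$, on the same event, a corrected average has limiting covariance $J\Sigma J$ (Theorem 4). Here $J$ is the derivative of the minimizer in $v$, and $\Sigma$ is the noise covariance. For additive Gaussian noise this is the local asymptotic minimax bound over all algorithms.
3. On the same event, one extra proximal step gives a KKT residual of order $K^{-b/2}$ in probability after $K$ iterations (Theorem 5). For surjective $\mathcal A$ and $b=1$, this yields a generalized $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations.

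These bounds are not uniform over instances, so they do not conflict with [7]. The update is that of [1], but its schedule $\mu_k\asymp k^{-1/5}$ is not covered.

Alexandrov's theorem alone does not linearize the drift of the algorithm. Consider $x_1^2+2\max\{|x_2|,x_1^2\}$, whose minimizer is differentiable in the perturbation at $v=0$. The first partial derivative equals $6x_1$ on $\{|x_2|<x_1^2\}$ and $2x_1$ on $\{|x_2|>x_1^2\}$. Each region fills a fixed fraction of every sublevel set, so the drift depends on how the iterates divide their time between them. Theorem 1 shows that, for almost every $v$, no such effect survives a short time average.

### 1.3 Notation

We write $\mathcal P_x$ for the projection onto $T_x\mathcal M$, $N_x\mathcal M$ for the normal space, and $Q^\dagger$ for a pseudoinverse. A star on a function denotes its Fenchel conjugate. For a convex body $P$, put
$$\sigma_P(p)=\max_{z\in P}\langle p,z\rangle,\qquad \|p\|_P=\max_{z\in P}|\langle p,z\rangle|.$$
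The symbols $\mathcal O_{\mathbb P}$ and $o_{\mathbb P}$ denote orders in probability. The constant $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Riemannian optimization and Moreau envelope

**Assumption 1.**

- **A:** $\mathcal M$ is a compact $C^2$ submanifold of $\mathbb R^n$ without boundary.
- **B:** $\nabla f$ is $\ell_{\nabla f}$-Lipschitz on $\mathbb R^n$. The function $h$ is $\ell_h$-Lipschitz, and $h+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$.
- **C:** The retraction satisfies $\|\mathcal R_x(d)-x\|\le\alpha\|d\|$ and $\|\mathcal R_x(d)-x-d\|\le\beta\|d\|^2$ for all $x\in\mathcal M$ and $d\in T_x\mathcal M$.

By compactness, $x\mapsto\mathcal P_x$ is Lipschitz, and there is $\kappa>0$ such that

$$
|\langle w,x-y\rangle|\le\kappa\|w\|\|x-y\|^2\qquad(x,y\in\mathcal M,\ w\in N_y\mathcal M). \tag{2.1}
$$

For $0<\mu\le1/(2\rho)$, the Moreau envelope $h_\mu$ satisfies [2]

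$$
\nabla h_\mu(a)=\mu^{-1}(a-\operatorname{prox}_{\mu h}(a))\in\partial h(\operatorname{prox}_{\mu h}(a)),\qquad\|\nabla h_\mu(a)\|\le\ell_h. \tag{2.2}
$$

### 2.2 Three quoted results

**(F1)** If $\Psi:\mathbb R^n\to\mathbb R$ is strongly convex, then for almost every $p$, the vector $p$ lies in the relative interior of $\partial\Psi(\nabla\Psi^*(p))$ [17].

**(F2)** The distance from the centroid $z_0$ of a convex body $P\subset\mathbb R^n$ to a supporting hyperplane is at least $1/(n+1)$ times the corresponding width [23]. If $0\in P$, this gives
$$\|p\|_P\le(n+1)\big(\sigma_P(p)-\langle p,z_0\rangle\big).$$

**(F3)** Let $M_k$ be a square-integrable martingale with $M_0=0$ and predictable quadratic variation $\langle M\rangle_k$. For $s,t>0$, the probability that $M_k\ge s\langle M\rangle_k+t$ for some $k$ is at most $1/(1+st)$ [24].

## 3 Stationary points

A point $x\in\mathcal M$ is *stationary* if $0\in\mathcal P_x(\nabla f(x)-v+\mathcal A^*\partial h(\mathcal Ax))$. Following [1], a point $y\in\mathbb R^n$ is *generalized $\epsilon$-stationary* if some $x\in\mathcal M$ satisfies
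$$\|x-y\|\le\epsilon,\qquad\operatorname{dist}\big(0,\mathcal P_x(\nabla f(y)-v+\mathcal A^*\partial h(\mathcal Ay))\big)\le\epsilon.$$

### 3.1 A convex lifting

It suffices to treat $v$ in a fixed open ball. Let $G$ bound $\|\nabla f(x)-v+\mathcal A^*\zeta\|$ for such $v$, for $\operatorname{dist}(x,\mathcal M)\le1$ and for $\|\zeta\|\le\ell_h$. Put $\Gamma=2G+2$ and $\Lambda=1+\ell_{\nabla f}+\rho(1+\|\mathcal A\|^2)+2\kappa\Gamma$. Define

$$
\begin{aligned}
\omega(x)&=\max\{\langle w,x-y\rangle-\kappa\|x-y\|^2:\ y\in\mathcal M,\ w\in N_y\mathcal M,\ \|w\|\le1\},\\
\Theta(x,u)&=f(x)+h(\mathcal Ax+u)+\Gamma\omega(x)+\tfrac\Lambda2(\|x\|^2+\|u\|^2),\\
\Psi&=\Theta(\cdot,0),\qquad g=\Psi^*,\qquad\phi_v=\varphi_v+\Gamma\omega .
\end{aligned}
$$

The function $\omega+\kappa\|\cdot\|^2$ is a maximum of affine functions. Hence $\Theta$ and $\Psi$ are $1$-strongly convex, and $\nabla g$ is $1$-Lipschitz. By (2.1), $\omega=0$ on $\mathcal M$.

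**Lemma 1.**

(a) If $x\in\mathcal M$, $\zeta\in\partial h(\mathcal Ax+u)$, $w\in N_x\mathcal M$ and $\|w\|\le\Gamma$, then
$$(\nabla f(x)+\mathcal A^*\zeta+w+\Lambda x,\ \zeta+\Lambda u)\in\partial\Theta(x,u).$$

(b) A point $x\in\mathcal M$ is stationary if and only if $x=\nabla g(v+\Lambda x)$.

(c) If $x\notin\mathcal M$ is close enough to $\mathcal M$, then $\operatorname{dist}(0,\partial\phi_v(x))\ge1$.

*Proof.* At $x\in\mathcal M$, the set $\partial\omega(x)$ contains the unit ball of $N_x\mathcal M$ by definition. It lies in $N_x\mathcal M$ because $\omega$ vanishes on $\mathcal M$. The sum and chain rules give (a) and (b).

If $d=\operatorname{dist}(x,\mathcal M)>0$, then $\omega(x)\ge d-\kappa d^2$. The weak convexity inequality between $x$ and a nearest point of $\mathcal M$ shows that every element of $\partial\omega(x)$ has norm at least $1-2\kappa d$. Since $\Gamma/2-G=1$, (c) follows. ∎

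### 3.2 Regular points

Let $\pi:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be the first projection. Put $Y(p)=\partial\Theta(\nabla g(p),0)$, so that $\pi Y(p)=\partial\Psi(\nabla g(p))$. For $T,\delta>0$, define the symmetric convex body
$$B_{T,\delta}(p)=\{d:\ \|d\|\le\delta,\ g(p+d)+g(p-d)-2g(p)\le T\}.$$

**Definition 1.** A point $p^*$ is *regular* if it belongs to a compact set $E$ with the following properties.

- **(E1)** $Q(p)=\nabla^2g(p)$ exists and is continuous on $E$. Moreover, $\nabla g(p+d)=\nabla g(p)+Q(p)d+o(\|d\|)$ uniformly for $p\in E$.
- **(E2)** The restriction of $Y$ to $E$ is continuous in the Hausdorff metric.
- **(E3)** For some $\vartheta>0$ and all $p\in E$, we have $p+\vartheta(p-\pi Y(p))\subset\pi Y(p)$.
- **(E4)** For every integer $R\ge2$ there are arbitrarily small $\delta>0$ such that, for all $p\in\mathbb R^n$ and $T\in(0,1]$,
$$p^*\in p+RB_{T,\delta}(p)\quad\Longrightarrow\quad E\cap\big(p+R^{-1}B_{T,\delta}(p)\big)\ne\emptyset .$$

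The bodies in (E4) can be arbitrarily thin and their orientations can vary. The Lebesgue density theorem therefore does not give this property.

**Lemma 2.** Almost every $p^*\in\mathbb R^n$ is regular.

*Proof.* The map $Y$ is upper semicontinuous with compact values, hence Borel. By (F1) and the theorems of Rademacher, Egorov and Lusin, countably many compact sets satisfying (E1)–(E3) cover almost all of $\mathbb R^n$. Fix one such set $E$, and fix $R$ and $\delta$. We omit $\delta$ from the notation.

We first show that

$$
q\in p+\tfrac12B_T(p)\quad\Longrightarrow\quad\tfrac14B_T(p)\subset B_T(q)\subset4B_T(p). \tag{3.1}
$$

Convexity gives $B_{2T}\subset2B_T$ at every point. After translating and subtracting an affine function, assume $p=0$ and $g\ge g(0)=0$. Then $g\le T$ on $B_T(0)$, and $g(\pm q)\le T/2$.

If $d\in\frac12B_T(0)$, then $q\pm d\in B_T(0)$, so $d\in B_{2T}(q)$. If $d\in B_T(q)$, then
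$$g(d/2)+g(-d/2)\le\tfrac12[g(q+d)+g(q-d)]+g(-q)\le2T,$$
so $d/2\in B_{2T}(0)$. This proves (3.1).

Call $p+R^{-1}B_T(p)$, with $T\le1$, a *hole* if it misses $E$ while its enlargement $p+RB_T(p)$ meets $E$. Every hole lies in
$$Z_\delta=\{p:\ 0<\operatorname{dist}(p,E)\le2R\delta\}.$$
Go through the classes $T\in(2^{-j-1},2^{-j}]$ for $j=0,1,\dots$. In each class select a maximal family of holes disjoint from each other and from those already selected. The selected family is countable.

A hole with parameters $(p',T')$ meets a selected hole with parameters $(p,T)$ and $T'\le2T$. Applying (3.1) at a common point gives $B_{T'}(p')\subset32B_T(p)$, and hence
$$p'+RB_{T'}(p')\subset p+49RB_T(p).$$
So the points of $E$ where the implication in (E4) fails have outer measure at most $(49R^2)^n\operatorname{vol}(Z_\delta)$.

Since $E$ is compact, this bound tends to zero with $\delta$. Choose $\delta_j\to0$ along which it is summable, and apply the Borel–Cantelli lemma. A countable union over $R$ and $E$ finishes the proof. ∎

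### 3.3 Linearization of averaged subgradients

Fix a regular $p^*$, and put $x^*=\nabla g(p^*)$ and $Q=Q(p^*)$. *Centered coordinates* are obtained by replacing $\Theta$ with $\Theta(x^*+x,u)-\Psi(x^*)-\langle p^*,x\rangle$. Then $x^*=p^*=0$, $\Psi(x)\ge\frac12\|x\|^2$, and $\Theta^*(y)\ge g(\pi y)\ge0$.

A *cluster* is a finite family of points $X_i=(x_i,u_i)$ and subgradients $y_i\in\partial\Theta(X_i)$, with weights $\lambda_i\ge0$ summing to one. Its means, energy and spread are
$$
\begin{gathered}
\bar x=\sum\lambda_ix_i,\qquad\bar p=\sum\lambda_i\pi y_i,\\
D=\sum\lambda_i[\Psi(x_i)+\Theta^*(y_i)],\qquad s=\max_i\|X_i-(\bar x,0)\|.
\end{gathered}
$$
Note that $\Psi(\bar x)+g(\bar p)\le D$.

The next theorem is a one-sided form of the relation $Q\bar p\approx\bar x$. It needs only the mean subgradient to be small.

**Theorem 1.** Let $p^*$ be regular, $e$ a unit vector and $\eta\in(0,1)$. There is $\delta>0$ with the following property. For every $N\ge1$ and all sufficiently small $t>0$, there is a vector $a$ with $\|a-Qe\|\le3\eta$ such that every cluster satisfies

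$$
\langle a,\bar p\rangle-\langle e,\bar x\rangle\le6\eta t+6\Big(\frac Dt+\frac{t\|\bar p\|}{\delta}+\frac{s}{Nt}\Big). \tag{3.2}
$$

*Proof.* Choose, in this order,
$$R_1=(n+1)\Big(2+\frac4\eta\Big),\quad\theta=\frac{\eta^2}{32(R_1+2)},\quad R_0=\frac{n+1}\theta,\quad\chi=\frac{\eta^2}{32(4+2/\vartheta)},$$
and an integer $R\ge8R_0/\chi$. Note that $R_0\ge R_1$. Take $\delta$ from (E4), so small that $\|Q(p)-Q\|\le\eta$ for $p\in E$ with $\|p\|\le\delta$. Fix $N$ and put $T=t^2$. All $o(\cdot)$ terms below refer to $t\to0$ and are uniform over clusters.

Define
$$\Psi^\delta(x)=\min_z\{\Psi(z)+\delta\|x-z\|\},\qquad P=\{\Psi^\delta\le T\}.$$
The convex body $P$ contains $0$. For small $t$ it lies in the ball of radius $2t$. Fenchel's inequality gives

$$
\sigma_P(p)\le g(p)+T\max\{1,\|p\|/\delta\}. \tag{3.3}
$$

Let $z_0$ be the centroid of $P$, and let $w=\nabla g(te)$. Since $\Psi(w)\le t\langle e,w\rangle\le T$, we have $w\in P$. Set
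$$a=(w+\eta z_0)/t.$$
Then $\|a-Qe\|\le3\eta$ for small $t$.

*Step 1: approximation by points of $E$.* Suppose $\|p\|\le\delta$, $g(p)\le R_0T$ and $\|p\|_P\le R_0T$. We claim that some $p'\in E$ satisfies

$$
\|p'\|\le\delta,\qquad g(p')\le g(p)+\chi T,\qquad\|p'-p\|_P\le\chi T. \tag{3.4}
$$

Put $p_1=(1-1/R)p$ and $B=B_{2R_0T,\delta}(p_1)$. The points $p_1\pm p/R$ lie on the segment $[0,p]$. Thus $p/R\in B$, and $0\in p_1+RB$. By (E4), there is $d\in B$ with $p'=p_1+d/R\in E$.

Clearly $\|p'\|\le\delta$. Also $g(p_1\pm d)\le4R_0T$, so convexity gives $g(p')\le g(p)+4R_0T/R$. By (3.3), $\sigma_P(p_1\pm d)\le6R_0T$, and therefore $\|d\|_P\le7R_0T$. Hence $\|p'-p\|_P\le8R_0T/R$, proving the claim.

*Step 2: two easy cases.* Put $\varrho=D+T\|\bar p\|/\delta+s/N$. If $\varrho\ge T$, then (3.3) gives
$$t\langle a,\bar p\rangle-t\langle e,\bar x\rangle\le2\sigma_P(\bar p)+T/2+\Psi(\bar x)\le6\varrho,$$
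and (3.2) holds.

We may thus assume $D<T$, $\|\bar p\|<\delta$ and $s<NT$. Then $\bar x\in P$ and $\sigma_P(\bar p)\le2T$. If $\|\bar p\|_P>R_1T$, then (F2) gives $\eta\langle z_0,\bar p\rangle\le-4T$. In that case $t\langle a,\bar p\rangle\le-2T\le t\langle e,\bar x\rangle$, and (3.2) holds again. From now on, assume also $\|\bar p\|_P\le R_1T$.

*Step 3: a reference point $z$.* Introduce the nonnegative Fenchel gaps
$$\Delta(X,y)=\Theta(X)+\Theta^*(y)-\langle X,y\rangle,\qquad\Delta_0(x,p)=\Psi(x)+g(p)-\langle x,p\rangle.$$
They are convex in each argument, and

$$
\tfrac12\|x-\nabla g(p)\|^2\le\Delta_0(x,p),\qquad\Delta_0(x,\pi y)\le\Delta((x,0),y). \tag{3.5}
$$

Let $x'=(1-\theta)\bar x+\theta z_0\in P$, and let $z$ attain the minimum defining $\Psi^\delta(x')$. Then $z\in P$ and $\|z-x'\|\le T/\delta$. Any $p^\circ\in\partial\Psi^\delta(x')$ satisfies $p^\circ\in\partial\Psi(z)$ and $\|p^\circ\|\le\delta$. The subgradient inequality on $P$ gives
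$$\sigma_P(p^\circ)\le T+\langle p^\circ,x'\rangle\le T+(1-\theta)\sigma_P(p^\circ)+\theta\langle p^\circ,z_0\rangle.$$
By (F2), $\|p^\circ\|_P\le R_0T$. Consequently $g(p^\circ)\le\langle p^\circ,z\rangle\le R_0T$. Step 1, applied to $p^\circ$, gives $p'\in E$ with $\Delta_0(z,p')\le2\chi T$.

On $Y(p')$ we have $\Theta^*=g\circ\pi$, and $\Delta_0(z,\cdot)$ is affine and nonnegative on $\pi Y(p')$. Writing $Z=(z,0)$, property (E3) therefore implies

$$
\Delta(Z,y)\le(2+2/\vartheta)\chi T\qquad\text{for all }y\in Y(p'). \tag{3.6}
$$

*Step 4: the mean $\bar p$ is almost a subgradient at $z$.* Since $g(p')\le(R_0+1)T$, inequality (3.5) with $x=0$ gives $\nabla g(p')\to0$. The set $Y(p)$ depends only on $\nabla g(p)$. Compactness of $E$ and (E2) thus give $Y(p')\to Y(0)$.

Also $X_i\to0$, so $\operatorname{dist}(y_i,Y(0))\to0$ by upper semicontinuity. Hence there are $y_i'\in Y(p')$ with $\|y_i-y_i'\|=o(1)$.

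Write $z_0=z_1+z_2$ with $\Psi(z_1)+\delta\|z_2\|\le T$. Put $X_i'=(1-\theta)X_i+\theta(z_1,0)$, so that $\|X_i'-Z\|\le(N+2/\delta)T$. We have the identity
$$\Delta(Z,y_i)=\Delta(X_i',y_i)+\Delta(Z,y_i')-\Delta(X_i',y_i')+\langle y_i-y_i',X_i'-Z\rangle.$$
Its last term is $o(T)$. Since $\Delta(X_i,y_i)=0$ and $z_1\in P$, convexity gives
$$\sum\lambda_i\Delta(X_i',y_i)\le\theta\big(\Psi(z_1)+D-\langle z_1,\bar p\rangle\big)\le\theta(R_1+2)T.$$
Together with (3.5) and (3.6), this yields

$$
\Delta_0(z,\bar p)\le\big[\theta(R_1+2)+(2+2/\vartheta)\chi+o(1)\big]T. \tag{3.7}
$$

*Step 5: conclusion.* Apply Step 1 to $\bar p$, and call the resulting point $p''\in E$. By (3.4) and (3.7), $\Delta_0(z,p'')\le\eta^2T/8$ for small $t$. Also $\|z-\bar x\|\le T/\delta+4\theta t\le\eta t/2$. Hence (3.5) gives $\|\nabla g(p'')-\bar x\|\le\eta t$.

Convexity of $g$, followed by (E1) at $p''$ and at $0$, gives
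$$\langle w,p''\rangle\le g(p''+te)-g(te)\le g(p'')+t\langle e,\nabla g(p'')\rangle+\eta T.$$
Using (3.4) and $w\in P$, we obtain
$$\langle w,\bar p\rangle\le D+t\langle e,\bar x\rangle+2(\eta+\chi)T.$$
Adding $\eta\langle z_0,\bar p\rangle\le2\eta T$ and dividing by $t$ proves (3.2). ∎

### 3.4 Stationary points for almost every perturbation

Call $v$ *typical* if, at every stationary point $x^*$, the point $p^*=v+\Lambda x^*$ is regular and $I-\Lambda Q$ is invertible. At such a point, let $\Pi$ be the orthogonal projection onto $L=\operatorname{range}Q$, and put
$$H=Q^\dagger-\Lambda\Pi,\qquad J=H^\dagger=Q(I-\Lambda Q)^{-1}.$$

**Proposition 2.** Under Assumption 1, almost every $v$ is typical. For typical $v$ there are finitely many stationary points, and each one satisfies the following.

(a) $L\subset T_{x^*}\mathcal M$.

(b) If $x'$ is stationary for $v'$ and $(x',v')\to(x^*,v)$, then $x'-x^*=J(v'-v)+o(\|v'-v\|)$.

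(c) The point $x^*$ is a local minimizer if and only if $I-\Lambda Q\succ0$, that is, $H\succ0$ on $L$. In that case $\varphi_v$ grows quadratically at $x^*$ on $\mathcal M$.

*Proof.* By Lemma 1(b), $v$ is the image of $p^*$ under the Lipschitz map $p\mapsto p-\Lambda\nabla g(p)$. This map sends the null set of nonregular points to a null set. By the area formula, it also sends $\{\det(I-\Lambda Q(p))=0\}$ to a null set. So almost every $v$ is typical.

For (b), put $d=v'+\Lambda x'-p^*$. Then
$$v'-v=(I-\Lambda Q)d+o(\|d\|),\qquad x'-x^*=Qd+o(\|d\|),$$
which proves the claim. Taking $v'=v$ shows that stationary points are isolated. They form a compact set, so there are finitely many.

By Lemma 1(a) and $\Gamma>G$, we have $\nabla g(p^*+w)=x^*$ for small $w\in N_{x^*}\mathcal M$. Thus $Qw=0$, which gives (a).

For (c), use centered coordinates, in which $\phi_v-\phi_v(0)=\Psi-\frac\Lambda2\|\cdot\|^2$. If $\Lambda\|Q\|<1$, choose $\Lambda'>\Lambda$ with $\Lambda'\|Q\|<1$. For small $x$,
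$$\Psi(x)\ge\Lambda'\|x\|^2-g(\Lambda'x)\ge\tfrac{\Lambda'}2\|x\|^2,$$
which gives quadratic growth.

Otherwise $Qe=qe$ for a unit vector $e$ and some $q>1/\Lambda$. The point $x_t=\nabla g(te)$ satisfies
$$\phi_v(x_t)-\phi_v(0)=\tfrac12q(1-\Lambda q)t^2+o(t^2)<0.$$
Its subgradient $te-\Lambda x_t\in\partial\phi_v(x_t)$ tends to zero. So $x_t\in\mathcal M$ by Lemma 1(c), and $x^*$ is not a local minimizer. ∎

## 4 Riemannian smoothing stochastic gradient framework

### 4.1 The method and its convergence

**Assumption 2.** The samples $\xi_k$ are independent copies of $\xi$. The stochastic gradient is jointly measurable, $\mathbb E\nabla f(x,\xi)=\nabla f(x)$, and $x\mapsto\nabla f(x,\cdot)$ is continuous from $\mathcal M$ into $L^2$.

The covariance $\Sigma(x)$ of $\nabla f(x,\xi)$ then has trace at most some $\sigma^2>0$. Continuity is the only substantive addition to the noise assumption of [1].

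> **Algorithm 1.** Riemannian smoothing stochastic gradient method.
>
> **Input:** $x_1\in\mathcal M$, stepsizes $\gamma_k=ck^{-b}$ with $c>0$ and $1/2<b\le1$, and parameters $0\le\mu_k\le1/(2\rho)$ with $\mu_k=\mathcal O(\gamma_k)$.
>
> For $k=1,2,\dots$, compute $\zeta_k=\nabla h_{\mu_k}(\mathcal Ax_k)$ and
> $$x_{k+1}=\mathcal R_{x_k}\big(-\gamma_k\mathcal P_{x_k}(\nabla f(x_k,\xi_k)-v+\mathcal A^*\zeta_k)\big).$$
> If $\mu_k=0$, take $\zeta_k$ from a measurable selection of $\partial h$ at $\mathcal Ax_k$.

Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_{k-1}$. Define the drift and the noise by
$$q_k=\mathcal P_{x_k}(\nabla f(x_k)-v+\mathcal A^*\zeta_k),\qquad\nu_k=\mathcal P_{x_k}(\nabla f(x_k,\xi_k)-\nabla f(x_k)).$$
Put $\varepsilon_k=\gamma_k^2(1+\|\nu_k\|^2)$. Since $\|q_k\|\le G$, Assumption 1.C gives, uniformly for $z\in\mathcal M$,

$$
x_{k+1}=x_k-\gamma_k(q_k+\nu_k)+\mathcal O(\varepsilon_k), \tag{4.1}
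$$

$$
\|x_{k+1}-z\|^2=\|x_k-z\|^2-2\gamma_k\langle q_k+\nu_k,x_k-z\rangle+\mathcal O(\varepsilon_k). \tag{4.2}
$$

Set $u_k=-\mu_k\zeta_k=\mathcal O(\gamma_k)$. By (2.2) and Lemma 1(a), there is $y_k\in\partial\Theta(x_k,u_k)$ with
$$p_k:=\pi y_k=q_k+v+\Lambda x_k.$$
As $\Theta$ is Lipschitz on bounded sets,

$$
\Psi(z)\ge\Psi(x_k)+\langle p_k,z-x_k\rangle-C\gamma_k\qquad(z\in\mathbb R^n). \tag{4.3}
$$

Let $V(x)=\frac\Lambda2\|x\|^2-g(v+\Lambda x)$, which is a Moreau envelope of $\phi_v$. Its gradient is Lipschitz, and vanishes on $\mathcal M$ exactly at the stationary points. Write $V_k=V(x_k)$ and $\nabla V_k=\nabla V(x_k)$.

**Lemma 3.** Under Assumptions 1 and 2,

$$
V_{k+1}\le V_k-\frac{\gamma_k}{2\Lambda}\|\nabla V_k\|^2-\gamma_k\langle\nabla V_k,\nu_k\rangle+C\varepsilon_k. \tag{4.4}
$$

If $v$ is typical, then $x_k$ converges almost surely to a stationary point $x_\infty$.

*Proof.* Let $z=\nabla g(v+\Lambda x_k)$, so that $\nabla V_k=\Lambda(x_k-z)$. Strong convexity gives
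$$\Psi(x_k)\ge\Psi(z)+\langle v+\Lambda x_k,x_k-z\rangle+\tfrac12\|x_k-z\|^2.$$
Adding (4.3) yields $\langle q_k,x_k-z\rangle\ge\frac12\|x_k-z\|^2-C\gamma_k$. Now (4.4) follows from (4.1) and the descent lemma.

Taking expectations and summing shows that $\sum\gamma_k\|\nabla V_k\|^2<\infty$ almost surely. The series $\sum\gamma_k\nu_k$ and $\sum\varepsilon_k$ also converge almost surely. Since $\sum\gamma_k=\infty$, some stationary point is an accumulation point.

On any small annulus around that point, $\|\nabla V\|$ is bounded below on $\mathcal M$. By (4.1), each late crossing of the annulus uses stepsizes whose sum is bounded below. There are therefore finitely many crossings, and the sequence converges. ∎

### 4.2 Asymptotic normality

Let $v$ be typical. Fix a stationary point $x^*$, use centered coordinates, and normalize $V(0)=0$. Then $p_k=q_k+\Lambda x_k$, and

$$
\nabla V(x)=\Lambda(I-\Lambda Q)x+o(\|x\|). \tag{4.5}
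$$

There are consequently a closed ball $U$ around $0$ and $c_1>0$ such that

$$
\tfrac1{2\Lambda}\|\nabla V(x)\|^2\ge c_1\big(|V(x)|+\|\nabla V(x)\|^2+\|x\|^2\big)\qquad(x\in U). \tag{4.6}
$$

At a local minimizer we also arrange that $V(x)\asymp\|x\|^2$ on $2U$.

Call the stepsizes *admissible* if $b<1$, or if $b=1$ and $c$ is so large that $cc_1\ge2$ and $c|\lambda|\ge2$ for every nonzero eigenvalue $\lambda$ of $H$, at every stationary point.

Put $\nu_k^*=\nabla f(x^*,\xi_k)-\nabla f(x^*)$ and $\tau_{ij}=\sum_{i\le l<j}\gamma_l$. We compare the iterates with the linear recursion

$$
w_{j+1}=(I-\gamma_jH)w_j-\gamma_j\Pi\nu_j^*. \tag{4.7}
$$

**Lemma 4.** Fix $R>0$ and $\bar\tau\ge2$. Start (4.7) from $w_k=\Pi x_k$. Then, as $k\to\infty$,
$$\mathbb E\big[\|x_{k'}-w_{k'}\|\mid\mathcal F_k\big]=o(\sqrt{\gamma_k}),$$
uniformly for $\|x_k\|\le R\sqrt{\gamma_k}$ and $1\le\tau_{kk'}\le\bar\tau$.

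*Proof.* All expectations are conditional on $\mathcal F_k$, and all indices lie in $[k,k']$. Constants may depend on $R$ and $\bar\tau$. Put $\gamma=\gamma_k$, so that $\gamma_j\asymp\gamma$.

*Step 1: energy and displacement.* Let $D_j=\Psi(x_j)+\Theta^*(y_j)$. Fenchel's equality gives
$$\tfrac12\|x_j\|^2\le\Psi(x_j)\le D_j\le\langle p_j,x_j\rangle+C\gamma.$$
From (4.2) with $z=0$,
$$\mathbb E\|x_{j+1}\|^2\le(1+2\Lambda\gamma_j)\mathbb E\|x_j\|^2-2\gamma_j\mathbb ED_j+C\gamma^2.$$
Hence

$$
\mathbb E\|x_j\|^2\le C\gamma,\qquad\sum_{j<k'}\gamma_j\mathbb ED_j\le C\gamma. \tag{4.8}
$$

By (4.3), $\langle q_j,x_i-x_j\rangle\le C(D_i+\|x_j\|^2+\gamma)$. Summing (4.2) with $z=x_i$ gives

$$
\mathbb E\|x_j-x_i\|^2\le C\tau_{ij}(\gamma+\mathbb ED_i)\qquad(i\le j). \tag{4.9}
$$

*Step 2: the integrated drift.* Put $S_l=\sum_{k\le j<l}\gamma_jp_j$ and $I_l=\sum_{k\le j<l}\gamma_jx_j$. By (4.1) and (4.8), $\mathbb E\|S_l\|\le C\sqrt\gamma$. We show that

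$$
\max_l\mathbb E\|QS_l-I_l\|=o(\sqrt\gamma). \tag{4.10}
$$

Fix a unit vector $e$ and $\eta\in(0,1)$. Apply Theorem 1 with $N=\lceil(\eta\delta)^{-2}\rceil$ and $t=\sqrt{\gamma/\eta}$. The constants $C$ below do not depend on $\eta$.

Cut the indices into windows $W$ of $N$ consecutive steps. By (4.8), one of the $N$ possible offsets satisfies $\sum_W\mathbb ED_{i(W)}\le C/N$, where $i(W)$ is the first index of $W$. Use that offset. For each $l$, at most $2N$ indices are left outside complete windows. They contribute $\mathcal O(N\gamma)=o(\sqrt\gamma)$ to $S_l$ and $I_l$.

Each window is a cluster with weights $\gamma_j/\tau_W$, where $\tau_W=\sum_{j\in W}\gamma_j$. Its expected spread is at most $CN\gamma$. Summing (4.1) over the window and using (4.9) gives
$$\tau_W\mathbb E\|\bar p_W\|\le C\sqrt{N\gamma(\gamma+\mathbb ED_{i(W)})}+CN\gamma^{3/2}.$$
There are at most $C/(N\gamma)$ windows. By the Cauchy–Schwarz inequality,
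$$\sum_W\tau_W\mathbb E\|\bar p_W\|\le C(N^{-1/2}+\sqrt\gamma).$$

Multiply (3.2) by $\tau_W$ and sum. Its right side is nonnegative, so for large $k$,
$$\mathbb E\big(\langle a,S_l\rangle-\langle e,I_l\rangle\big)_+\le C\Big(\eta t+\frac\gamma t+\frac t\delta(N^{-1/2}+\sqrt\gamma)\Big)+o(\sqrt\gamma)\le C\sqrt{\eta\gamma}.$$
Replacing $a$ by $Qe$ costs at most $C\eta\sqrt\gamma$. Apply this to the coordinate vectors and their negatives, and let $\eta\to0$. This proves (4.10).

*Step 3: the component in $L$.* Proposition 2(a) gives $\Pi\mathcal P_{x^*}=\Pi$. By Assumption 2 and (4.8), $\max_j\mathbb E\|\Pi(\nu_j-\nu_j^*)\|^2\to0$. These vectors are martingale differences. Thus (4.1) and (4.10) yield
$$\Pi x_l=\Pi x_k-HI_l-\sum_{k\le j<l}\gamma_j\Pi\nu_j^*+r_l,\qquad\max_l\mathbb E\|r_l\|=o(\sqrt\gamma).$$
Subtract (4.7) and use $H=H\Pi$. The discrete Gronwall inequality gives $\mathbb E\|\Pi x_{k'}-w_{k'}\|=o(\sqrt\gamma)$.

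*Step 4: the component in $L^\perp$.* Fix $\eta\in(0,1)$. For a sufficiently small $\eta'>0$ and all large $k$, some index $i$ satisfies
$$\eta'\le\tau_{ik'}\le\eta,\qquad\tau_{ik'}\mathbb ED_i\le\eta\gamma.$$
Otherwise $\sum\gamma_i\mathbb ED_i\ge\frac12\eta\gamma\log(\eta/\eta')$, contradicting (4.8). For this index, (4.9) gives $\mathbb E\|x_{k'}-x_i\|\le C\sqrt{\eta\gamma}$.

For unit vectors $e\in\ker Q$, Fenchel's inequality gives $t\langle e,x_i\rangle\le D_i+g(te)=D_i+o(t^2)$, uniformly in $e$. With $t=\sqrt\gamma/\eta'$ we get
$$\mathbb E\|(I-\Pi)x_i\|\le(\eta+o(1))\sqrt\gamma.$$
Since $\eta$ is arbitrary, $\mathbb E\|(I-\Pi)x_{k'}\|=o(\sqrt\gamma)$. ∎

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $v$ is typical, and the stepsizes are admissible.

(a) Let $x^*$ be a local minimizer with $\mathbb P(x_\infty=x^*)>0$. Conditionally on $x_\infty=x^*$,
$$\frac{x_k-x^*}{\sqrt{\gamma_k}}\Rightarrow\mathcal N(0,\Omega),$$
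where $\Omega=\Pi\Omega\Pi$ is the unique solution of
$$H\Omega+\Omega H-c^{-1}\mathbf 1_{\{b=1\}}\Omega=\Pi\Sigma(x^*)\Pi.$$

(b) If $\Sigma(x)\succ0$ at every stationary point, then $x_\infty$ is almost surely a local minimizer.

*Proof.* Let $\mathcal E_j$ be the event that $x_k\in U$ for all $k\ge j$. Up to a null set, $\{x_\infty=x^*\}$ is the increasing union of these events.

(a) Let $a_k$ be the expectation of $V_k$ on the event $\{x_j,\dots,x_k\in U\}$. Since $V\ge0$ on $2U$, the negative part of $V_{k+1}$ is at most $C\|x_{k+1}-x_k\|^2$ when $x_k\in U$. So (4.4) and (4.6) give
$$a_{k+1}\le(1-c_1\gamma_k)a_k+C\gamma_k^2.$$
By admissibility and induction,

$$
\mathbb E[\|x_k\|^2;\mathcal E_j]\le C_j\gamma_k. \tag{4.11}
$$

Now let $w_k$ solve (4.7) with $w_1=0$. Then $\mathbb E\|w_k\|^2\le C\gamma_k$. Given $k'$, choose $k$ with $\bar\tau-1\le\tau_{kk'}\le\bar\tau$. By Lemma 4 and (4.11), on $\mathcal E_j$,
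$$x_{k'}-w_{k'}=\prod_{k\le i<k'}(I-\gamma_iH)\,\Pi(x_k-w_k)+o_{\mathbb P}(\sqrt{\gamma_{k'}}).$$
If $L=\{0\}$, the first term vanishes. Otherwise let $\lambda>0$ be the least eigenvalue of $H$ on $L$. For large $k$, the product has norm at most $e^{-\lambda\tau_{kk'}}$ on $L$, while $\sqrt{\gamma_k/\gamma_{k'}}\le2e^{\lambda\tau_{kk'}/4}$.

Letting $k'\to\infty$ and then $\bar\tau\to\infty$ shows that $(x_k-w_k)/\sqrt{\gamma_k}\to0$ in probability on $\mathcal E_j$. The second moment bounds improve this to

$$
\mathbb E[\|x_k-w_k\|;\mathcal E_j]=o(\sqrt{\gamma_k}). \tag{4.12}
$$

The vector $w_k/\sqrt{\gamma_k}$ is a weighted sum of independent, identically distributed vectors, and the largest weight tends to zero. Its covariance tends to $\Omega$ by (4.7). Lindeberg's theorem gives convergence to $\mathcal N(0,\Omega)$.

Any fixed number of initial samples contributes $o_{\mathbb P}(1)$. The limit is therefore unchanged by conditioning on an event of positive probability in some $\mathcal F_l$. By approximation the same holds for $\{x_\infty=x^*\}$, which proves (a).

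(b) Suppose $x^*$ is not a local minimizer. We prove $\mathbb P(\mathcal E_j)=0$ in three steps.

*Step 1.* For large $R_1$, the inequality $V_k\le-R_1\gamma_k$ implies $\mathbb P(\mathcal E_k\mid\mathcal F_k)\le1/2$.

Put $\theta_i=\prod_{k\le l\le i}(1+c_1\gamma_l)^{-1}$. Then $\theta_i\to0$ and $\sum_{i\ge k}\theta_i\gamma_i\le1/c_1$. On $\mathcal E_k$, use (4.4), (4.6) and $-|V_i|\le V_i$. Multiplying by $\theta_i$ and summing gives
$$-V_k\le\sup_l\sum_{i=k}^l\theta_i\gamma_i\big(-\langle\nabla V_i,\nu_i\rangle-c_1\|\nabla V_i\|^2\big)+C\sum_{i\ge k}\theta_i\varepsilon_i.$$
The martingale part has predictable quadratic variation at most $\sigma^2\gamma_k\sum_{i=k}^l\theta_i\gamma_i\|\nabla V_i\|^2$. The last sum has conditional mean at most $C\gamma_k$. By (F3) and Markov's inequality, the right side reaches $R_1\gamma_k$ with conditional probability at most $C/R_1$.

*Step 2.* For every $R_2$ and all large $k$, the inequality $\|x_k\|\le R_2\sqrt{\gamma_k}$ implies $\mathbb P(\mathcal E_k\mid\mathcal F_k)\le3/4$.

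Let $\Pi_-$ project onto the negative eigenspaces of $H$. By (4.5), for small $x$,
$$V(x)\le-C^{-1}\|\Pi_-x\|^2+C\|(I-\Pi_-)x\|^2.$$
Start (4.7) at $w_k=\Pi x_k$, and take $\tau_{kk'}\in[\bar\tau-1,\bar\tau]$. The conditional second moment of $(I-\Pi_-)w_{k'}$ is at most $C\gamma_k$, with $C$ independent of $\bar\tau$.

By Proposition 2(c), there is a unit vector $e$ with $He=-\lambda e$ and $\lambda>0$. Divide $\langle e,w_{k'}\rangle$ by $\sqrt{\gamma_k}\prod_{k\le i<k'}(1+\lambda\gamma_i)$. The result is an $\mathcal F_k$-measurable term plus an independent, asymptotically normal sum. Since $\Sigma(x^*)\succ0$, the variance of that sum is bounded below independently of $\bar\tau$.

For large $\bar\tau$, therefore, $|\langle e,w_{k'}\rangle|$ exceeds any prescribed multiple of $\sqrt{\gamma_k}$ with probability close to one. By Lemma 4, $V_{k'}\le-R_1\gamma_{k'}$ with conditional probability at least $1/2$. Step 1 now gives the claim.

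*Step 3.* For large $R_2$, almost surely on $\mathcal E_j$, infinitely many $k$ satisfy the hypothesis of Step 1 or Step 2.

Admissibility gives $\gamma_{k+1}^{-1}-\gamma_k^{-1}\le c_1$ for large $k$. On $\mathcal E_j$, (4.4) and (4.6) then give
$$\frac{V_{k+1}}{\gamma_{k+1}}\le\frac{V_k}{\gamma_k}-\frac{\gamma_k}{\gamma_{k+1}}\big(c_1\|\nabla V_k\|^2+\langle\nabla V_k,\nu_k\rangle\big)-c_1\|x_k\|^2+C\gamma_k(1+\|\nu_k\|^2).$$
By (F3), the partial sums of the second term on the right are almost surely bounded above.

The variable $\liminf_l\sum_{k\le l}\gamma_k\|\nu_k\|^2/\sum_{k\le l}\gamma_k$ has conditional mean at most $\sigma^2$ given any $\mathcal F_i$, by Fatou's lemma. It is therefore at most $\sigma^2$ almost surely. Choose $c_1R_2^2>C(1+\sigma^2)$. If $\|x_k\|>R_2\sqrt{\gamma_k}$ eventually, summation gives $\liminf V_k/\gamma_k=-\infty$. This proves Step 3.

Thus $\mathbb P(\mathcal E_j\mid\mathcal F_k)\le3/4$ infinitely often, almost surely on $\mathcal E_j$. Lévy's zero–one law gives $\mathbb P(\mathcal E_j)=0$. There are finitely many stationary points, so (b) follows. ∎

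### 4.3 The method with corrected averaging

The remainder in (4.12) has no quantitative rate, so it does not justify plain averaging when $b<1$. We instead take $b=1$ and correct the average.

> **Algorithm 2.** Corrected averaging.
>
> 1. Run $K$ steps of Algorithm 1 with $\gamma_k=c/k$, and put $\bar x_K=K^{-1}\sum_{k\le K}x_k$.
> 2. Set $t=K^{-1/8}$. For each coordinate vector $e_i$, start from $x_{K+1}$ and run $\lceil K^{3/4}\rceil$ steps with fresh samples and with $v+te_i$ in place of $v$. Use the constant parameters $\gamma=K^{-1/2}$ and $\mu=\min\{\gamma,1/(2\rho)\}$. Call the result $x^{(i)}$.
> 3. Let $\hat J$ have columns $(x^{(i)}-x_{K+1})/t$.
>
> **Output:** $\hat x_K=\bar x_K+c^{-1}\hat J(x_{K+1}-\bar x_K)$.

The algorithm uses $(1+o(1))K$ samples, proximal evaluations and retractions.

**Theorem 4.** In the setting of Theorem 3(a) with $b=1$, conditionally on $x_\infty=x^*$,
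$$\sqrt K(\hat x_K-x^*)=-\frac1{\sqrt K}\sum_{k\le K}J\nu_k^*+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N\big(0,J\Sigma(x^*)J\big).$$

*Proof.* Use centered coordinates. We first show that $\hat J\to J$ in probability.

For the $i$th auxiliary run, the derivation of (4.4) applies to $\tilde V(x)=\frac\Lambda2\|x\|^2-g(te_i+\Lambda x)$. Subtract a constant so that $\min_{2U}\tilde V=0$. With $d=x-tJe_i$,
$$\nabla\tilde V(x)=\Lambda(I-\Lambda Q)d+o(\|d\|+t).$$
Since $I-\Lambda Q\succ0$, after shrinking $U$ we have, uniformly on $2U$,
$$C^{-1}\|d\|^2-o(t^2)\le\tilde V(x)\le C\|\nabla\tilde V(x)\|^2+o(t^2).$$

The initial value of $\tilde V$ tends to zero, and the squared stepsizes of the run sum to $\mathcal O(K^{-1/4})$. The probability of a jump from $U$ to the complement of $2U$ therefore tends to zero. Stopping (4.4) at the first exit from $U$ shows that the probability of any exit tends to zero as well.

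Condition on $x_{K+1}$. The recursion used for (4.11) bounds the expected final value of $\tilde V$, on the event of no exit, by
$$Ce^{-K^{1/4}/C}+CK^{-1/2}+o(t^2)=o(t^2).$$
Hence $x^{(i)}=tJe_i+o_{\mathbb P}(t)$. As $x_{K+1}=\mathcal O_{\mathbb P}(K^{-1/2})$, we obtain $\hat J\to J$.

Let $w_k$ solve (4.7) with $w_1=0$, and let bars denote averages over $k\le K$. Multiplying (4.7) by $k$ and summing gives
$$c^{-1}(w_{K+1}-\bar w_K)=-H\bar w_K-\Pi\bar\nu_K^*.$$
Since $JH=\Pi$, it follows that
$$\bar w_K+c^{-1}J(w_{K+1}-\bar w_K)=-J\bar\nu_K^*.$$
By (4.12), both $x_{K+1}-w_{K+1}$ and $\bar x_K-\bar w_K$ are $o_{\mathbb P}(K^{-1/2})$. Also $x_{K+1}-\bar x_K=\mathcal O_{\mathbb P}(K^{-1/2})$, so $J$ may be replaced by $\hat J$. This proves the expansion. The conditional normal limit follows as in Theorem 3. ∎

**Remark (optimality).** Suppose $\nabla f(x,\xi)=\nabla f(x)+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$, and suppose only $v$ is unknown. Whatever points are queried, $K$ oracle calls amount to $K$ independent observations from $\mathcal N(v,\Sigma)$.

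By Proposition 2, each $v'$ near $v$ has a local minimizer $x^*(v')$ near $x^*$, and this selection has derivative $J$ at $v$. The local asymptotic minimax theorem [25, Theorem 8.11] gives, for every estimator $T_K$ and every bowl-shaped loss $\ell$,
$$\sup_{F\text{ finite}}\liminf_{K\to\infty}\max_{d\in F}\ \mathbb E_{v+d/\sqrt K}\,\ell\Big(\sqrt K\big(T_K-x^*(v+d/\sqrt K)\big)\Big)\ge\int\ell\,d\mathcal N(0,J\Sigma J).$$
The law on the right is the limit law in Theorem 4.

### 4.4 Complexity of generalized stationarity

After $K$ steps of Algorithm 1, choose weights $\lambda_k$ proportional to $\gamma_k$ on $K/2<k\le K$ and summing to one. Compute
$$\tilde\zeta=\sum\lambda_k\zeta_k,\qquad z=\operatorname{prox}_{h/(2\rho)}\Big(\mathcal Ax_K+\frac{\tilde\zeta}{2\rho}\Big),\qquad\zeta=\tilde\zeta+2\rho(\mathcal Ax_K-z).$$
By (2.2), $\zeta\in\partial h(z)$.

**Theorem 5.** In the setting of Theorem 3(a), conditionally on $x_\infty=x^*$,
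$$\|\mathcal Ax_K-z\|+\|\mathcal P_{x_K}(\nabla f(x_K)-v+\mathcal A^*\zeta)\|=\mathcal O_{\mathbb P}(K^{-b/2}).$$
If $\mathcal A$ is surjective, then $y=x_K-\mathcal A^\dagger(\mathcal Ax_K-z)$ is generalized $\epsilon$-stationary with any prescribed conditional probability less than one, for some $K=\mathcal O(\epsilon^{-2/b})$. The constant depends on the instance, the input of the algorithm and that probability.

*Proof.* Put $\gamma=\gamma_K$. On the averaging window, $\gamma_k\asymp\gamma$, and the sum $\tau$ of the stepsizes is bounded below. By (4.11), $\sum\lambda_k\|x_k-x^*\|^2=\mathcal O_{\mathbb P}(\gamma)$. Summing (4.1), and (4.2) with reference point $x^*$, gives

$$
\sum\lambda_kq_k=\mathcal O_{\mathbb P}(\sqrt\gamma),\qquad\sum\lambda_k\langle q_k,x_k-x^*\rangle=\mathcal O_{\mathbb P}(\gamma). \tag{4.13}
$$

Here the two martingale sums, stopped on leaving $U$, have second moments $\mathcal O(\gamma\tau)$ and $\mathcal O(\gamma^2\tau)$.

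Write $a^*=\mathcal Ax^*$ and $a_k=\mathcal Ax_k+u_k$, and put
$$r_k=h(a^*)-h(a_k)-\langle\zeta_k,a^*-a_k\rangle.$$
By (2.1) and the smoothness of $f$,
$$r_k=\varphi_v(x^*)-\varphi_v(x_k)+\langle q_k,x_k-x^*\rangle+\mathcal O(\|x_k-x^*\|^2+\gamma).$$
Local minimality and (4.13) give $(\sum\lambda_kr_k)_+=\mathcal O_{\mathbb P}(\gamma)$.

Weak convexity at $a_k$ and at $z$ yields
$$
\begin{aligned}
h(z)&\ge h(a^*)+\langle\zeta_k,z-a^*\rangle-r_k-\tfrac\rho2\|z-a_k\|^2,\\
h(a^*)&\ge h(z)+\langle\zeta,a^*-z\rangle-\tfrac\rho2\|z-a^*\|^2 .
\end{aligned}
$$
Average the first inequality, add the second, and substitute $\tilde\zeta-\zeta=2\rho(z-\mathcal Ax_K)$. The result is
$$\rho\|z-a^*\|^2\le\mathcal O_{\mathbb P}(\sqrt\gamma)\|z-a^*\|+\mathcal O_{\mathbb P}(\gamma).$$
Thus $z-\mathcal Ax_K$ and $\zeta-\tilde\zeta$ are $\mathcal O_{\mathbb P}(\sqrt\gamma)$. Finally, Lipschitz continuity of $\nabla f$ and $\mathcal P_x$ gives
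$$\mathcal P_{x_K}(\nabla f(x_K)-v+\mathcal A^*\tilde\zeta)=\sum\lambda_kq_k+\mathcal O\Big(\sum\lambda_k\|x_k-x_K\|\Big)=\mathcal O_{\mathbb P}(\sqrt\gamma).$$
This proves the first claim. If $\mathcal A$ is surjective, then $\mathcal Ay=z$ and $\|y-x_K\|=\mathcal O_{\mathbb P}(\sqrt\gamma)$, which gives the second. ∎

## 5 Conclusions

For almost every linear perturbation of a weakly convex composite problem on a compact submanifold, the smoothing stochastic gradient iteration behaves near a local minimizer like a linear recursion on a subspace. This requires mean-square continuous noise, admissible stepsizes and $\mu_k=\mathcal O(\gamma_k)$. It yields a central limit theorem. For stepsizes $c/k$ with $c$ large, it also yields an efficient estimator and the complexity $\mathcal O(\epsilon^{-2})$.

The argument does not decide whether a given $v$, such as $v=0$, is typical. It also gives no bound on the time needed to enter the Gaussian regime.
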